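# How Small Can a Synopsis for the Number of Frequent Itemsets Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query optimizer would like to predict the number of frequent itemsets from a small synopsis of the database. We prove that, in the worst case, no synopsis does this in substantially less space than a random sample. For $d$ items and minimal support $\alpha$, a sample takes $O(d^2/\alpha)$ bits. We show that $d^{2-o(1)}/\alpha$ bits are necessary. This holds for a single query, even if only the *logarithm* of the count is wanted within a factor $d^{o(1)}$, and even if the estimator may confuse support 99% with support 1%. The same memory is needed to estimate the total count in one scan, when the support may be relaxed by any constant factor below two. We also construct smaller synopses and locate two thresholds. At fixed support levels, $d^{2-\Omega(1)}$ bits suffice exactly when the logarithm may be off by a factor $d^{\Omega(1)}$, and $d^{1+o(1)}$ bits suffice for all queries exactly when it may be off by $d^{1/2-o(1)}$.

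## 1. INTRODUCTION

A database is a list of transactions, each a subset of a set $I$ of $d$ items. The support of an itemset is the fraction of transactions containing it, and the itemset is $\alpha$-frequent if its support is at least $\alpha$. For $J\subseteq I$, let $Z(J,\alpha)$ be the number of $\alpha$-frequent subsets of $J$, including the empty set.

This number is the output size of a mining query restricted to $J$, so a system needs an estimate of it before running the query. Jin, McCallen, Breitbart, Fuhry and Wang [13] asked whether a concise synopsis can supply that estimate. As an alternative to sampling they proposed the *sketch matrix*, which groups transactions and items and keeps one density for each pair of groups. It is accurate on their benchmarks, but its analysis assumes independence.

The question of this study is: *how large must a synopsis be if it is to work on every database?* Lower bounds for sketching individual supports [15] do not settle this. They depend on the effect of single items, whereas removing an item changes $\log Z$ by at most one.

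We allow the estimator a great deal of error. Given a relaxed support $\beta\le\alpha$ and a factor $K\ge1$, we ask only that
$$Z(J,\alpha)^{1/K}\le \hat Z\le Z(J,\beta).\tag{1}$$
Our contributions are the following.

**Optimality of Sampling:** For $K=d^{o(1)}$, every synopsis needs $d^{2-o(1)}/\alpha$ bits (Theorem 3). Thus one very rough count costs almost as much space as deciding, up to the relaxed support, which of all $2^d$ itemsets are frequent.

**Estimation in One Scan:** The same bound holds for the memory of a one-pass algorithm that estimates only the total count $Z(I,\alpha)$, provided $\beta/\alpha$ is a constant above $1/2$ (Theorem 3).

**Smaller Synopses:** For fixed $\beta<\alpha$, we answer all queries with $\tilde O(d+d^2/K^2)$ bits and any one query with $\tilde O(d+d^2/K^3)$ bits (Theorem 1). Already for fixed $K>1$, $o(d^2)$ bits suffice (Theorem 2), so the $o(1)$ in our lower bound cannot be removed.

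**Near-Linear Size:** The best factor that a synopsis of $d^{1+o(1)}$ bits can guarantee on all queries is $K=d^{1/2\pm o(1)}$ (Theorems 1 and 4).

## 2. SAMPLING ESTIMATORS

Logarithms are to base 2, and $\tilde O$ hides powers of $\log d$. Let $M(J,\alpha)$ be the size of the largest $\alpha$-frequent subset of $J$. Since subsets of frequent itemsets are frequent,
$$M(J,\alpha)\le\log Z(J,\alpha)\le M(J,\alpha)\log(d+1).\tag{2}$$

DEFINITION 1. *A* synopsis of size $s$ *is a randomized map from databases over $I$ to $\{0,1\}^s$, together with an estimator that receives the string, the random coins and a query $J$. An estimate is* accurate *if it satisfies (1). The synopsis is* for-each *if, for every database and every $J$, the estimate is accurate with probability at least $2/3$. It is* for-all *if, for every database, with probability at least $2/3$ all estimates are accurate.*

Both procedures may depend on $d,\alpha,\beta,K$, and their running time is unrestricted. An estimate between $Z(J,\alpha)^{1/K}$ and $Z(J,\beta)^K$ satisfies (1) with factor $K^2$ after taking its $K$-th root, so two-sided errors are also covered.

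### 2.1 The Plain Sample

The following fact is standard [19, 15].

LEMMA 1. *Let $\beta\le(1-\sigma)\alpha$ for a constant $\sigma>0$, and let $\mathcal F$ be a family of itemsets. Sample $O(\alpha^{-1}\log(2|\mathcal F|))$ transactions, and* accept *the members of $\mathcal F$ whose sample support is at least $(1-\sigma/2)\alpha$. With probability $0.99$, all $\alpha$-frequent members are accepted and all accepted members are $\beta$-frequent.*

**Proof:** By Chernoff bounds, a sample of size $N$ errs on a given itemset with probability $e^{-\Omega(\sigma^2\alpha N)}$. Take a union bound. □

Let $\mathcal F$ contain all itemsets, and count the accepted subsets of $J$. This is a for-all synopsis with $K=1$ and $O(d^2/\alpha)$ bits. Reservoir sampling builds it in one scan.

### 2.2 Trading Accuracy for Size

THEOREM 1. *Let $\beta\le(1-\sigma)\alpha$ for a constant $\sigma>0$. There is a for-all synopsis of size $\tilde O((d+d^2/K^2)/\alpha)$ and a for-each synopsis of size $\tilde O((d+d^2/K^3)/\alpha)$.*

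**Proof:** Put $K_0=K/\log(d+1)$. If $K_0<20$, use the plain sample. Otherwise, repeatedly remove from $I$ an $\alpha$-frequent itemset of size greater than $2d/K_0$, until none remains. Fewer than $K_0/2$ sets are removed. Store them and the list of $\alpha$-frequent items, in $O(d\log d)$ bits. Also store the sample of Lemma 1 for itemsets of size at most $k=\lceil4d/K_0^2\rceil$. It has $O(\alpha^{-1}k\log d)$ transactions.

Return $2^E$, where $E$ is the largest size of a subset of $J$ that lies in a removed set, is a frequent singleton, or is accepted. If the sample succeeds, that subset is $\beta$-frequent, so $2^E\le Z(J,\beta)$. By (2), it remains to show $E\ge M/K_0$, where $M=M(J,\alpha)\ge1$.

Let $X\subseteq J$ be $\alpha$-frequent of size $M$. If at least half of $X$ was removed, one removed set contains $M/K_0$ of its items. Otherwise the stopping rule gives $M<4d/K_0$. Then a subset of $X$ of size $\min(M,k)\ge M/K_0$ is accepted.

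For the for-each synopsis, keep the sample only on a uniformly random set of $\lceil20d/K_0\rceil$ items, and accept only subsets of that set. If $M\le K_0$, a singleton suffices. Otherwise the number of retained items of $X$ has mean at least $20M/K_0\ge20$ and variance at most its mean. By Chebyshev's inequality it is at least $M/K_0$ with probability $0.9$, and the preceding argument applies. □

### 2.3 Below $d^2$ Bits

We use matching covers ([12]; [2, Theorem 1]). Every $N$-vertex graph $G$ has a subgraph $H$ with $o(N^2)$ edges such that, between any two disjoint vertex sets, the maximum matching sizes in $G$ and $H$ differ by $o(N)$. Both bounds are uniform.

THEOREM 2. *For fixed $K>1$ and $0<\beta<\alpha<1$, there is a for-all synopsis of size $o(d^2)$.*

**Proof:** Sample $\Theta(d)$ transactions, so that with probability $0.99$ every support is preserved within $(\alpha-\beta)/3$. Let $G$ join each item to the sampled transactions that lack it. Store a matching cover $H$, which takes $o(d^2)$ bits.

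Call $X$ *plausible* if the set $S$ of sampled transactions with no $H$-edge to $X$ has density at least $(2\alpha+\beta)/3$. Every $\alpha$-frequent itemset is plausible. If $X$ is plausible, a maximal $G$-matching between $X$ and $S$ has size $o(d)$. Deleting its endpoints leaves a $\beta$-frequent subset of $X$. Hence the number $P(J)$ of plausible subsets of $J$ satisfies
$$Z(J,\alpha)\le P(J)\le2^bZ(J,\beta)$$
for some $b=o(d)$ independent of the database and of $J$.

The estimate $2^{-b}P(J)$ is therefore accurate when $\log Z(J,\alpha)\ge k:=bK/(K-1)$. Otherwise all $\alpha$-frequent subsets of $J$ have fewer than $k$ items. For this case, store a second sample of $o(d)$ transactions, from Lemma 1 for itemsets of size at most $k$, and count the accepted subsets of $J$. Neither estimate exceeds $Z(J,\beta)$, so we return the larger. □

## 3. A LOWER BOUND FOR EVERY ESTIMATOR

THEOREM 3. *For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds for all large $d$. Let $K\le d^\kappa$ and $e^{-d^\kappa}\le\beta\le\alpha\le1-d^{-\kappa}$.*

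*(a) Every for-each synopsis has at least $d^{2-\varepsilon}/\alpha$ bits.*

*(b) Suppose also that $\beta\ge(1/2+d^{-\kappa})\alpha$. Every one-pass algorithm that, on every stream of transactions, is accurate for $J=I$ with probability $2/3$ uses at least $d^{2-\varepsilon}/\alpha$ bits of memory.*

The proof packs nearly $d/\alpha$ independent random vectors into one database. A query addresses one vector, and answering it takes nearly $d$ bits of information about that vector.

We use the following form of the Chernoff bound. If $F$ is a sum of independent indicators and $E(F)\le k/6$, then
$$Pr(F\ge k)\le(e/6)^k\le2^{-k}.\tag{3}$$

### 3.1 An Unbalanced Ruzsa–Szemerédi Graph

Fix an integer $m>400$ and let $t\to\infty$. Put
$$Y=\{0,\dots,m-1\}^t,\qquad V=\{0,\dots,2m-2\}^t,\qquad n=m^t.$$
We need many induced matchings between $V$ and $Y$, each covering all but a polynomially small fraction of $Y$. They will have the form $x\mapsto x-u$. The construction combines Behrend's equal-norm argument [4] with the grid methods of [10, 1].

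LEMMA 2. *For large $t$ there are $U\subseteq Y$ with $|U|\ge n/6^t$, and sets $B_u\subseteq Y$ with $|B_u|\le2ne^{-t/(8m^4)}$ for $u\in U$, with the following property. Put $V_u=u+(Y\setminus B_u)$. If $u\ne u'$ and $x\in V_u\cap V_{u'}$, then $x-u'\in B_u$.*

**Proof:** At least $n/(tm^2)$ vectors of $Y$ share one Euclidean norm. The number of integer vectors of squared norm at most $t$ is at most $e^t(\sum_{i\in\mathbb Z}e^{-i^2})^t\le5^t$. A greedy choice therefore gives a set $U$ of at least $n/(tm^25^t)\ge n/6^t$ vectors of equal norm, with pairwise squared distances greater than $t$.

Let $B_u$ consist of the $y$ for which $\langle y,u\rangle$ differs from its mean over $Y$ by at least $t/4$. Hoeffding's inequality gives the bound on $|B_u|$. If $x=u+y=u'+y'$, then
$$\langle y'-y,u\rangle=\langle u-u',u\rangle=\tfrac12\|u-u'\|^2>t/2.$$
So $y\notin B_u$ forces $y'\in B_u$. □

### 3.2 Hard Database Construction

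Set
$$g=16m^4,\qquad p=\lfloor2^{2t/(g(2g+3))}\rfloor,\qquad q=p^{2g+3},\qquad R=q^{g+3}.$$
Here $g$ is constant and $q=(1-o(1))2^{2t/g}$. For large $t$ it follows that
$$|B_u|\le n/q,\qquad R\le8^t,\qquad q^{g-4}\ge2^t.\tag{4}$$
The items are $I_0=V\times[R]$, so $|I_0|\le2^tnR\le16^tn$. Write $I_u=V_u\times[R]$.

**Blocks:** A block has $g+1$ disjoint sets of *cells*: $C_0=Y\times\mathbb Z_q$, and sets $C_1,\dots,C_g$ of size $n$. An item $j=(x,i)$ *marks* the following cells:

- a uniformly random cell $v_l(j)\in C_l$, for each $1\le l\le g$;
- the cell $(x-u,A_u(j))\in C_0$, for each $u$ with $x\in V_u$, where $A_u(j)$ is uniform in $\mathbb Z_q$.

All these choices are independent. To form a transaction, draw $q/p$ cells uniformly with replacement from each of $C_0,\dots,C_g$, and take the items that mark none of them. The block lists one transaction for every possible draw.

If an itemset $X$ marks a fraction $\mu_l(X)$ of $C_l$, its support in the block is
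$$\prod_{l=0}^g(1-\mu_l(X))^{q/p}.\tag{5}$$
Put $\mu=p^2/q$, and call $X$ *narrow* in the block if $\mu_l(X)\le\mu$ for all $l$. An itemset that is not narrow has support at most $e^{-p}$ there.

We use $h\le2^n$ independent blocks on the same items. The value of $h$ is chosen later, and all $o(1)$ terms are uniform in it.

**Queries:** Choose a block $b$ and $u\in U$ uniformly. Given a vector $c\in\mathbb Z_q^{I_u}$, the query is $J=\{j\in I_u:c_j=0\}$. In the *null* case, $c$ is uniform and independent of the blocks. In the *planted* case,
$$c=A_u+N,\qquad N_j=\xi_j+\sum_{l=1}^gz(v_l(j)).$$
Here $A_u$ and $v_l$ belong to block $b$, and $z$ gives each cell of $C_1,\dots,C_g$ an independent uniform value in $\mathbb Z_q$. Each $\xi_j$ is independently set to $0$ with probability $1/2$ and is otherwise uniform.

### 3.3 The Two Cases Have Very Different Counts

Put $k=6q^2n/p$ and $\eta=2(g+1)/p$.

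LEMMA 3. *Each of the following holds with probability $1-o(1)$.*

*(i) In the planted case, $J$ contains an itemset of size at least $q^2n/3$ with support at least $1-\eta$ in block $b$.*

*(ii) In the null case, no subset of $J$ of size at least $k$ is narrow in any block.*

*(iii) No itemset of size at least $k$ is narrow in two blocks.*

**Proof:** (i) With probability $1-o(1)$, the zeros of $z$ have density $(1\pm o(1))/q$ in each of $C_1,\dots,C_g$. Fix such a $z$, and let
$$X=\{j\in I_u: A_u(j)=0,\ \xi_j=0,\ z(v_l(j))=0\text{ for all }l\}\subseteq J.$$
Items belong to $X$ independently, and
$$E|X|\ge(1/2-o(1))\,nR\,q^{-g-1}=(1/2-o(1))\,q^2n.$$
So $|X|\ge q^2n/3$ with probability $1-o(1)$.

By Lemma 2, the cells of $C_0$ marked by $X$ lie in $(Y\times\{0\})\cup(B_u\times\mathbb Z_q)$. Its other marked cells are zeros of $z$. Hence $\mu_l(X)\le2/q$ for every $l$, and (5) is at least $1-\eta$.

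(ii) Fix a block and sets $W_l\subseteq C_l$ of density at most $\mu$, for $0\le l\le g$. Count the items $j=(x,i)\in J$ with $(x-u,A_u(j))\in W_0$ and $v_l(j)\in W_l$ for all $l\ge1$. This is a sum of independent indicators. Since $x\mapsto x-u$ is injective, its mean is at most
$$\frac Rq\,\mu^g\,\frac{|W_0|}q\le\frac{Rn\mu^{g+1}}q=qnp^{2g+2}=k/6.$$
There are at most $h2^{(q+g)n}$ choices of the block and the sets, and $k\ge6qn$. By (3), with probability $1-o(1)$ all these counts are below $k$. For a narrow subset of $J$, some choice counts all of its items.

(iii) Fix two blocks and, in each, subsets of $C_1,\dots,C_g$ of density at most $\mu$. By (4), the expected number of items whose $2g$ cells all fall in these subsets is at most
$$2^tnR\mu^{2g}\le2^tnq^{5-g}\le qn\le k/6.$$
Apply (3) and a union bound over at most $h^22^{2gn}$ choices. □

### 3.4 A Small Synopsis Cannot Separate the Two Cases

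Put $w=n/400^t$, which tends to infinity. Call a block *good* if, given its cells $v_l(j)$, we have $|E\chi(N)|\le2^{-w}$ for every $u$ and every nontrivial character $\chi$ of $\mathbb Z_q^{I_u}$.

LEMMA 4. *A block is good with probability $1-o(1)$.*

**Proof:** Fix $a$ items, with $1\le a\le w$. If no cell of $C_l$ is marked by exactly one of them, then at least $a/2$ of them repeat the cell of an earlier one. This has probability at most $2^a(a/n)^{a/2}$. The probability that it happens in all of $C_1,C_2,C_3$ for some set of $a$ items is at most
$$\Big(\frac{e\,16^tn}a\Big)^a\,8^a\Big(\frac an\Big)^{3a/2}=\big(8e\,16^t\sqrt{a/n}\big)^a\le(8e\cdot0.8^t)^a.$$
The sum over $a$ is $o(1)$. Assume that none of these events occurs.

A nontrivial character is given by a nonzero coefficient vector in $\mathbb Z_q^{I_u}$. Suppose it has $a$ nonzero entries. If $a\le w$, some cell of $C_1\cup C_2\cup C_3$ is marked by exactly one of the corresponding items. Averaging over the value of $z$ at that cell gives $E\chi(N)=0$. If $a>w$, then $|E\chi(N)|\le|E\chi(\xi)|=2^{-a}$. □

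The next lemma is a Shannon entropy form of small-bias masking [8]. We write $\mathrm{MI}$ for mutual information.

LEMMA 5. *Let $A$ be uniform on a finite abelian group, and let $\Sigma$ be any random string. Let $N$ be a random group element, independent of $(A,\Sigma)$, with $|E\chi(N)|\le2^{-w}$ for all nontrivial $\chi$. Let $c$ be uniform and independent of $\Sigma$. The total variation distance between $(\Sigma,A+N)$ and $(\Sigma,c)$ is at most*
$$\frac{\mathrm{MI}(A;\Sigma)+1}w+2^{-w/2}.$$

**Proof:** Fix a value of $\Sigma$, and let $\phi$ be the conditional density of $A$. Densities, means and norms refer to the uniform measure. Put $\phi_1=\phi\,\mathbf 1[\phi\le2^w]$ and $\delta=1-E\phi_1$. Since $x\log x\ge-1$,
$$E(\phi\log\phi)\ge w\delta-1.$$
Let $T$ be convolution with the law of $N$. As $\|\phi_1\|_2^2\le2^w$, Parseval's identity gives
$$\|T\phi_1-(1-\delta)\|_2\le2^{-w}\|\phi_1\|_2\le2^{-w/2}.$$
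Therefore $\|T\phi-1\|_1\le2^{-w/2}+2\delta$. Halve this and average over $\Sigma$. The average of $E(\phi\log\phi)$ is $\mathrm{MI}(A;\Sigma)$. □

### 3.5 Proof of Theorem 3

Assume $\varepsilon<1$, and choose $m>400$ with $m^2/2400\ge(16m)^{2-\varepsilon/2}$. Given $d$, take the largest $t$ with $(16m)^t\le d$. Extend $I_0$ to $d$ items by adding items that occur nowhere. Choose $\kappa>0$ so that $p\ge d^{2\kappa}$ for all large $d$.

**The Information Bound:** Let $\Sigma$ be an $s$-bit string computed from the blocks and some independent coins. Suppose that a test based on $(\Sigma,b,u,c)$ and the coins identifies each case with probability $2/3-o(1)$.

Condition on the coins and on all the cells $v_l(j)$. The $h|U|$ vectors $A_u$, taken over all blocks, remain independent and uniform. So their mutual informations with $\Sigma$ sum to at most $s$. Apply Lemma 5 to the good blocks, average, and use Lemma 4 for the others:
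$$\frac13-o(1)\le\frac{s/(h|U|)+1}w+2^{-w/2}+o(1).$$
For large $d$ this gives
$$s\ge\frac{h|U|w}4\ge\frac h4\Big(\frac{m^2}{2400}\Big)^t\ge4hd^{2-\varepsilon}.\tag{6}$$

It remains to obtain such a test with $h\ge1/(4\alpha)$. We arrange that, with probability $1-o(1)$, the queried set contains an $\alpha$-frequent itemset of size at least $q^2n/3$ in the planted case, and no $\beta$-frequent itemset of size $k$ in the null case. By (2), an accurate estimate then satisfies
$$\log\hat Z\ge\frac{q^2n}{3K}\quad\text{(planted)},\qquad\log\hat Z\le\frac{6q^2n\log(d+1)}p\quad\text{(null)}.$$
These ranges are disjoint because $p>18K\log(d+1)$. In both parts below, $h\le2/\alpha\le2^n$.

**Part (a):** Take $h=\max(1,\lfloor1/(2\alpha)\rfloor)\ge1/(4\alpha)$. The database is the concatenation of the blocks, $\Sigma$ is its synopsis, and the query is $J$. The itemset of Lemma 3(i) has support at least $(1-\eta)/h\ge\alpha$. In the null case, by Lemma 3(ii), every subset of $J$ of size $k$ has support at most $e^{-p}<\beta$.

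**Part (b):** Choose a rational $\omega$ between $\alpha(1+\eta)/2$ and $\alpha(1+2\eta)/2$. Then $\omega\le1/2$. Take $h=\lfloor1/\omega\rfloor-1\ge1/(3\omega)\ge1/(4\alpha)$.

The stream consists of the blocks, then copies of the transaction $J$, then empty transactions. Choose multiplicities so that each block, and the copies of $J$ together, make up a fraction $\omega$ of the stream. Let $\Sigma$ be the memory after the last block. The test finishes the run from $\Sigma$.

The planted itemset has support at least $(2-\eta)\omega\ge\alpha$. In the null case, let $|X|=k$. If $X\subseteq J$, then $X$ is narrow in no block. If $X\not\subseteq J$, it gets no support from the copies of $J$, and by Lemma 3(iii) it is narrow in at most one block. Either way its support is at most
$$\omega+e^{-p}\le(1/2+2\eta)\alpha<\beta.$$
Both parts now follow from (6). □

## 4. SYNOPSES OF NEAR-LINEAR SIZE

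At fixed support levels, Theorem 1 achieves $K=\sqrt d$ on all queries with $\tilde O(d)$ bits. We now show that the exponent $1/2$ is optimal. The auxiliary notation of Section 3 is not used here.

THEOREM 4. *Fix $0<\beta\le\alpha<1$ and $0<\varepsilon<1/2$. There is $c>0$ such that, for large $d$, every for-all synopsis with $K\le d^{1/2-\varepsilon}$ has at least $d^{1+c}$ bits.*

### 4.1 A Single Cube

Let $\nu$ be the uniform measure on $Q=\{-1,1\}^t$. Let $(x,y)$ have independent coordinate pairs, with uniform marginals and $E(x_iy_i)=\rho\in(0,1)$. Mossel et al. [16, Theorem 3.4] prove that if $\nu(C)=e^{-a^2/2}$ and $\nu(S)=e^{-b^2/2}$ with $a,b\ge0$, then
$$Pr(x\in C,\ y\in S)\ge\exp\Big(-\frac{a^2+2\rho ab+b^2}{2(1-\rho^2)}\Big).\tag{7}$$

Put $\delta=\varepsilon/8$, $\theta=\delta/4$ and $\tau=\theta^2/6$. For $u\in Q$ define
$$X_u=\{x:\langle x,u\rangle\ge\tau t\},\qquad S_u=\{y:\langle y,u\rangle\le t^{2/3}\}.$$
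Then $\nu(S_u)=1-o(1)$. By Cramér's theorem, $\gamma:=\nu(X_u)=e^{-(\lambda+o(1))t}$ for a constant $\lambda$ with $\tau^2/2<\lambda<\tau^2/2+\tau^4$.

LEMMA 6. *For large $t$ there is $U\subseteq Q$ with $|U|=\lceil\gamma^{-2}\rceil$ such that:*

*(i) every $x\in Q$ lies in $X_u$ for at least $\Delta=\lfloor1/(2\gamma)\rfloor$ elements $u\in U$;*

*(ii) for every $u\in U$ and every $S\subseteq Q$ with $\nu(S)\ge\beta$, the set*
$$C(u,S)=\Big\{x\in X_u:\ S\subseteq\bigcup_{u'\in U\setminus\{u\},\ x\in X_{u'}}S_{u'}\Big\}$$
*has measure at most $\gamma^{2-3\delta}$.*

**Proof:** Choose the elements of $U$ independently and uniformly, and note that $|U|\le e^{2\tau^2t}$. A given $x$ violates (i) with probability at most $e^{-1/(8\gamma)}$. A given pair has $\langle u,u'\rangle>4\tau t$ with probability at most $e^{-8\tau^2t}$. By a union bound, we can fix $U$ so that neither ever happens. In particular, its elements are distinct.

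Suppose that $C=C(u,S)$ has measure at least $e^{-(1-\delta)\tau^2t}$. Put $S'=S\cap S_u$, so that $\nu(S')\ge\beta/2$. Taking $1-\rho^2=\theta$ in (7) gives
$$Pr(x\in C,\ y\in S')\ge\exp\big(-(1/\theta-4)\tau^2t-O(\sqrt t)\big).\tag{8}$$

On the other hand, if $x\in C$ and $y\in S'$, some $u'\ne u$ has $x\in X_u\cap X_{u'}$ and $y\in S_u\cap S_{u'}$. Then
$$\langle x-\rho y,\ (u+u')/2\rangle\ge\tau t-t^{2/3}.$$
For a fixed $u'$, the left side is a sum of at most $(1+4\tau)t/2$ independent terms. Each has mean $0$, variance $\theta$ and absolute value at most $2$. By Bernstein's inequality, the event has probability at most
$$\exp\Big(-\frac{(1-o(1))\tau^2t}{\theta(1+4\tau)+4\tau/3}\Big)\le\exp\Big(-\frac{\tau^2t}{\theta+6\tau}\Big)\le e^{-(1/\theta-1)\tau^2t}.$$
Summing over $u'$ gives at most $e^{-(1/\theta-3)\tau^2t}$, which contradicts (8).

Hence $\nu(C)<e^{-(1-\delta)\tau^2t}$. This is at most $\gamma^{2-3\delta}$, because $(2-3\delta)(1/2+\tau^2)\le1-\delta$. □

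### 4.2 Proof of Theorem 4

**Items:** Put $g=\lceil1/(\lambda\delta)\rceil$, and take the least $t$ with $\gamma^{(2-3\delta)g}\le1/d$. Then $\gamma^g=d^{-1/(2-3\delta)+o(1)}$, so for large $d$,
$$d\gamma^g\ge d^{1/2-\delta},\qquad2^t\le d^\delta,\qquad\Delta\ge d^{1/(2g)}.$$

Give each item $j$ independent uniform points $x_j^1,\dots,x_j^g\in Q$. Consider any $u_1,\dots,u_g\in U$ and any sets $T_1,\dots,T_g\subseteq Q$ of measure at least $\beta$. By Lemma 6(ii), the expected number of items satisfying
$$x_j^l\in C(u_l,T_l)\quad\text{for all }l\tag{9}$$
is at most $1$. There are at most $2^{2g2^t}$ such choices. By (3), we can fix the points so that, for every choice, fewer than $k=3g2^t$ items satisfy (9).

**Databases:** For each $j$ and $l$, use Lemma 6(i) to list distinct elements $u_{j,l,1},\dots,u_{j,l,\Delta}$ of $U$ whose sets $X_u$ contain $x_j^l$. A binary $d\times\Delta$ matrix $a$ defines a database $D_a$ with one transaction for each $(y_1,\dots,y_g)\in Q^g$. This transaction contains $j$ if and only if, for every $l$, some $i$ has $a_{ji}=1$ and $y_l\in S_{u_{j,l,i}}$.

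**A Separating Query:** Let $a$ and $a'$ differ in at least a quarter of their entries, and put $F_j=\{i:a_{ji}=1,\ a'_{ji}=0\}$. Exchanging the matrices if necessary, $\sum_j|F_j|\ge d\Delta/8$. For $\bar u=(u_1,\dots,u_g)\in U^g$, let
$$J(\bar u)=\{j:\ u_l\in\{u_{j,l,i}:i\in F_j\}\text{ for all }l\}.$$
By convexity, $\sum_{\bar u}|J(\bar u)|=\sum_j|F_j|^g\ge d(\Delta/8)^g$. So some $J=J(\bar u)$ has size at least
$$d\,\big(\Delta/(8|U|)\big)^g=\Omega(d\gamma^g)=\Omega(d^{1/2-\delta}).$$

In $D_a$, every transaction indexed by $S_{u_1}\times\dots\times S_{u_g}$ contains $J$. Thus $J$ has support $1-o(1)$, and $\log Z(J,\alpha)=|J|$.

In $D_{a'}$, let $X\subseteq J$ be $\beta$-frequent. The transactions containing $X$ form a product $T_1\times\dots\times T_g$, and each factor has measure at least $\beta$. For $j\in X$, the set $T_l$ is covered by the sets $S_{u_{j,l,i}}$ with $a'_{ji}=1$. None of these indices $u_{j,l,i}$ equals $u_l$, so $j$ satisfies (9). Hence $|X|<k$, and (2) gives $\log Z(J,\beta)=O(d^\delta\log d)$.

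As $K\le d^{1/2-8\delta}$, no estimate for $J$ is accurate for both databases.

**Counting:** By the Gilbert–Varshamov bound, there are $2^{\Omega(d\Delta)}$ matrices that pairwise differ in at least a quarter of their entries. For some value of the coins, the synopsis is accurate on all queries for two thirds of their databases. These databases must receive distinct strings. The size is therefore $\Omega(d\Delta)$, and any $c<1/(2g)$ works. □

### 4.3 Consequences

Theorems 1, 3 and 4 together give both thresholds.

COROLLARY 1. *Fix $0<\beta<\alpha<1$ and let $K=K(d)$. Synopses of size $d^{2-\Omega(1)}$, of either type, exist if and only if $K\ge d^{\Omega(1)}$. For-all synopses of size $d^{1+o(1)}$ exist if and only if $K\ge d^{1/2-o(1)}$.*

**Short Databases:** For fixed $\alpha$ and $\beta$, Theorems 3(a) and 4 hold even if the synopsis need only handle databases with $O(d)$ transactions. Indeed, for a small constant $\sigma>0$, a sample of that size preserves all supports within $\sigma$ with probability $1-o(1)$. Applying the synopsis to the sample handles every database at levels $\alpha+\sigma$ and $\beta-\sigma$. The success probability becomes $2/3-o(1)$, which suffices in both proofs.

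**The Sketch Matrix:** On such databases, a sketch matrix takes $O(\log d)$ bits per entry and $O(d\log d)$ bits for the item groups. To guarantee $K=d^{o(1)}$ it therefore needs $d^{2-o(1)}$ entries, whatever bi-clustering criterion and estimation procedure are used.

## 5. RELATED WORK

The synopsis problem, including queries on a subset of the items, comes from [13]. Boley and Grosskreutz [6] showed that approximate counting is computationally hard and gave a Markov chain method. Kutzkov and Pagh [14] estimate the number of frequent itemsets of a given size in one pass. Our lower bounds concern space and use no complexity assumption.

The closest result is that of Liberty, Mitzenmacher, Thaler and Ullman [15]; see also [17, 7]. They show that sampling is essentially optimal for sketching supports. At constant accuracy, this takes $\Theta(d^2)$ bits for all itemsets simultaneously but only $\Theta(d)$ bits for one. Theorem 3 obtains a nearly quadratic bound from a single, very coarse count. Garg et al. [11] prove multi-pass bounds for approximating the largest balanced biclique, a problem in which no support level is prescribed.

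Badanidiyuru et al. [3] sketch subadditive functions within a factor $\tilde O(\sqrt d)$, and the greedy step of Theorem 1 follows their approach. Their matching lower bound holds against every polynomial size. It therefore cannot apply here, where $O(d^2)$ bits already give $K=1$ at fixed support levels.

Graphs made of induced matchings originate with Ruzsa and Szemerédi [18], and their use in streaming lower bounds with Goel, Kapralov and Khanna [12]. Turning random parity constraints into a biclique gap follows Feige [9]. The local independence argument in Lemma 4 is of the kind used in [5].

## 6. CONCLUSIONS AND FUTURE WORK

In the worst case, no concise synopsis gives even the order of magnitude of the number of frequent itemsets, and random sampling is optimal in size up to a factor $d^{o(1)}$. The practical success of smaller synopses must therefore come from properties of the data.

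We have not determined the optimal size for $K$ between the two thresholds, or whether the factor $\tilde O(d^{1/3})$ of Theorem 1 is optimal for near-linear for-each synopses. Our upper bounds also ignore running time. Finally, it remains open whether a few additional scans can reduce the memory needed for the total count.
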